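\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbf{F}}

\title{A Short Proof for Model-Free Risk-Sensitive\\ Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Del\'etang et al.\ (2021) proved that weighting the prediction error by a logistic sigmoid yields a learning rule whose unique and stable fixed point, for Gaussian samples, is the free energy. We give a simpler proof by holding the estimate fixed and varying the inverse temperature. Every estimate is the free energy at some inverse temperature, and there the expected update is the integral of an odd function. Raising the inverse temperature raises the update sample by sample, which determines the sign in all other cases. As a by-product, we obtain the bound on the expected update that the same authors conjectured.
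\end{abstract}

\section{Introduction}\label{sec:introduction}

An agent that ranks its options by their mean return cannot tell a safe option from a gamble with the same mean. Reinforcement learning (RL) offers several remedies, among them planning against a worst-case model \citep{nilim2005} and passing the temporal-difference (TD) error through a nonlinearity \citep{mihatsch2002,shen2014}; \citet{garcia2015} survey the field. The remedy that concerns us goes back to \citet{howard1972}. It values a random return $X$ by its \emph{free energy} $\frac1\beta\log\E[e^{\beta X}]$, where a negative inverse temperature $\beta$ expresses aversion to risk and a positive one expresses a preference for it.

A mean can be learned one sample $x$ at a time with the update $v\leftarrow v+\alpha(x-v)$ of \citet{robbins1951}, where $\alpha>0$ is the learning rate. To learn a free energy, \citet{deletang2021} inserted a sigmoidal weight:
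\begin{equation}\label{eq:rule}
  v\leftarrow v+2\alpha\cdot\sigma_\beta(\delta)\cdot\delta,
  \qquad\text{where }\delta=x-v
  \text{ and }\sigma_\beta(\delta)=\frac{1}{1+e^{-\beta\delta}}.
\end{equation}
Taking $\delta$ to be the TD error gives a risk-sensitive form of TD(0), which \citet{udovichenko2025} compare with other methods. The main result of \citet[Lemma~1]{deletang2021} is that, for Gaussian samples, the expected update always points towards the free energy. Their proof, the only earlier one we know, splits the expectation into a positive and a negative lobe and reflects one onto the other. It then computes the ratio of the two Gaussian factors and the ratio of the two sigmoid factors, and compares their product with one.

\paragraph{Contributions.}
We prove the full result without splitting the integral or comparing lobes. The statement is about the dependence on $v$, which is awkward because the expected update is not monotone in $v$ when $\beta\neq0$. It is, however, monotone in $\beta$, and for a reason that has nothing to do with the Gaussian. It therefore suffices to find one value of $\beta$ at which it vanishes. Both steps have counterparts in the analysis of expectation-maximization (EM) by \citet{daskalakis2017}, as explained in Section~\ref{sec:properties}. The proof is contained in Section~\ref{sec:analysis} and uses no result from either paper.

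\section{Analysis of the Learning Rule}\label{sec:analysis}

Throughout, $X$ is Gaussian with mean $\mu\in\reals$ and precision $\rho>0$, and we write $N(x)=\sqrt{\rho/(2\pi)}\,e^{-\rho(x-\mu)^2/2}$ for its density. Its free energy at inverse temperature $\beta\in\reals$ is
\begin{equation}\label{eq:free-energy}
  \F_\beta=\frac1\beta\log\E\bigl[e^{\beta X}\bigr]=\mu+\frac{\beta}{2\rho},
\end{equation}
with $\F_0=\mu$. The expected update of rule~\eqref{eq:rule}, per unit of learning rate, is
\begin{equation}\label{eq:update}
  J_\beta(v)=2\,\E\bigl[\sigma_\beta(X-v)\cdot(X-v)\bigr]
  =2\int_\reals N(v+\delta)\,\sigma_\beta(\delta)\,\delta\,d\delta.
\end{equation}
The integral converges absolutely because $0<\sigma_\beta<1$.

\begin{lemma}[\citealp{deletang2021}]\label{lemma:main}
For every $\beta\in\reals$, the function $J_\beta$ is twice (indeed infinitely) differentiable, and
\[
  J_\beta(v)
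  \begin{cases}
    <0, & \text{if }v>\F_\beta;\\
    =0, & \text{if }v=\F_\beta;\\
    >0, & \text{if }v<\F_\beta.
  \end{cases}
\]
\end{lemma}

\begin{proof}
Fix $v$ and let $b=2\rho(v-\mu)$, so that $v=\F_b$. The function
\begin{equation}\label{eq:even}
  N(v+\delta)\,\sigma_b(\delta)
  =N(v)\,\frac{e^{-\rho\delta^2/2-b\delta/2}}{1+e^{-b\delta}}
  =N(v)\,\frac{e^{-\rho\delta^2/2}}{e^{b\delta/2}+e^{-b\delta/2}}
\end{equation}
is even in $\delta$, so $J_b(v)=0$ by~\eqref{eq:update}.

For each $\delta\neq0$, the quantity $\sigma_\beta(\delta)\,\delta$ is strictly increasing in $\beta$, its derivative being $\delta^2\sigma_\beta(\delta)(1-\sigma_\beta(\delta))>0$. Hence $J_\beta(v)$ is strictly increasing in $\beta$, and so it has the sign of $\beta-b=2\rho(\F_\beta-v)$.

Finally, $v$ enters the integral in~\eqref{eq:update} only through $N$. Each $v$-derivative of the integrand is thus $O(e^{-\rho\delta^2/4})$, uniformly for bounded $v$, and we may differentiate under the integral any number of times.
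\end{proof}

\section{Additional Properties}\label{sec:properties}

We relate the argument to earlier work and then draw some consequences. None of this is needed for Lemma~\ref{lemma:main}.

\paragraph{Connection to EM.}
For a balanced mixture of two Gaussians with means $\pm m$ and precision $\rho$, the population EM algorithm maps a guess $\lambda$ to $M(\lambda,m)=\E[Y\tanh(\rho\lambda Y)]$, where $Y$ is drawn from the component with mean $m$ \citep{daskalakis2017,xu2016}. Since $2\sigma_\beta(\delta)=1+\tanh(\beta\delta/2)$, we have
\[
  J_\beta(v)=m+M\bigl(\tfrac{\beta}{2\rho},m\bigr),\qquad\text{where }m=\mu-v.
\]
\citet[Sections~2 and~3]{daskalakis2017} observe that $M(-m,m)=-m$ and that $M$ increases in $\lambda$. Under the translation above, these are the first two steps of our proof. What we add is their application to rule~\eqref{eq:rule}, in a direct form that needs no mixture model.

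\paragraph{Other error signals.}
Let $\psi$ be a measurable odd function of at most polynomial growth that is positive on $(0,\infty)$. Then
\begin{equation}\label{eq:odd}
  \E\bigl[\sigma_\beta(X-v)\cdot\psi(X-v)\bigr]
  \quad\text{has the sign of}\quad\F_\beta-v.
\end{equation}
The proof is unchanged. The expectation vanishes at $\beta=b$ by~\eqref{eq:even}, and the $\beta$-derivative of $\sigma_\beta(\delta)\psi(\delta)$ is $\delta\psi(\delta)\sigma_\beta(\delta)(1-\sigma_\beta(\delta))$, which is positive for $\delta\neq0$. In particular, the fixed point does not move if the last factor $\delta$ in~\eqref{eq:rule} is clipped symmetrically or replaced by its sign.

\paragraph{Size of the expected update.}
The following inequality was conjectured in the discussion of \citet{deletang2021}.

\begin{lemma}\label{lemma:bound}
For all $\beta,v\in\reals$ we have $|J_\beta(v)|\le2\,|\F_\beta-v|$.
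\end{lemma}

\begin{proof}
If $f$ is bounded and has a bounded continuous derivative, integration by parts gives $\E[(X-\mu)f(X)]=\E[f'(X)]/\rho$ \citep{stein1981}. Writing $S=\sigma_\beta(X-v)$, we obtain
\[
  J_\beta(v)=2(\mu-v)\,\E[S]+\frac{2\beta}{\rho}\,\E[S(1-S)].
\]
Substituting $\mu=\F_\beta-\frac{\beta}{2\rho}$ and rearranging gives
\begin{equation}\label{eq:stein}
  J_\beta(v)+\frac1\rho\,\E\bigl[S\cdot\beta(2S-1)\bigr]=2(\F_\beta-v)\,\E[S].
\end{equation}
The first term on the left has the sign of $\F_\beta-v$ by Lemma~\ref{lemma:main}. The second is zero if $\beta=0$. Otherwise it has that same sign, by~\eqref{eq:odd} with $\psi(\delta)=\beta(2\sigma_\beta(\delta)-1)=\beta\tanh(\beta\delta/2)$. Therefore $|J_\beta(v)|\le2|\F_\beta-v|\,\E[S]\le2|\F_\beta-v|$.
\end{proof}

For $\beta\neq0$ the constant is optimal, since $J_\beta(v)/(\F_\beta-v)\to2$ as $\beta v\to-\infty$ by dominated convergence.

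The conjecture was described as a 2-Lipschitz property, but it only compares $v$ with $\F_\beta$, and the global property fails for every $\beta\neq0$. Indeed, $\sigma_\beta(\delta)\le e^{\beta\delta}$ shows that $J_\beta(v)\to0$ as $\beta v\to+\infty$. Since $J_\beta$ takes both signs, it is not monotone, and the same holds for $J_{-\beta}$. Yet $J_{-\beta}(v)=2(\mu-v)-J_\beta(v)$ would be non-increasing if $J_\beta$ were 2-Lipschitz.

\paragraph{Convergence in discrete time.}
The conjecture was proposed as a step towards convergence of the sampled updates. For that purpose Lemma~\ref{lemma:main} already suffices, by the standard supermartingale argument of \citet{robbins1971}. We use the following case of their theorem. Let $Z_t,C_t\ge0$ be integrable and adapted to a filtration $(\mathcal{G}_t)$, let $a_t,a_t'\ge0$ be summable constants, and suppose that
\[
  \E[Z_{t+1}\mid\mathcal{G}_t]\le(1+a_t)Z_t+a_t'-C_t .
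\]
Then, almost surely, $Z_t$ has a finite limit and $\sum_tC_t<\infty$.

\begin{lemma}\label{lemma:convergence}
Let $x_1,x_2,\ldots$ be independent copies of $X$, and let $\alpha_t>0$ be constants with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. From any $v_1\in\reals$, the iterates $v_{t+1}=v_t+2\alpha_t\,\sigma_\beta(x_t-v_t)\cdot(x_t-v_t)$ converge almost surely to $\F_\beta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lemma:main}, the function $h(v)=(\F_\beta-v)J_\beta(v)$ is continuous, and it is positive for $v\neq\F_\beta$. Let $Z_t=(v_t-\F_\beta)^2$, and let $\mathcal{G}_t$ be generated by $x_1,\ldots,x_{t-1}$. Expanding the square and using $\sigma_\beta<1$ and $(x_t-v_t)^2\le2(x_t-\F_\beta)^2+2Z_t$ gives
\[
  \E[Z_{t+1}\mid\mathcal{G}_t]
  \le(1+8\alpha_t^2)Z_t+8\alpha_t^2\,\E\bigl[(X-\F_\beta)^2\bigr]-2\alpha_th(v_t).
\]
So, almost surely, $Z_t$ has a finite limit and $\sum_t\alpha_th(v_t)<\infty$. If the limit were positive, $v_t$ would eventually stay in a compact set not containing $\F_\beta$. On that set $h$ has a positive minimum, which contradicts $\sum_t\alpha_t=\infty$.
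\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Summary of contributions.}
We have reduced the fixed-point theorem of \citet{deletang2021} to the evenness of one function and the monotonicity of the sigmoid. The evenness in~\eqref{eq:even} is the balanced case of their comparison of lobes. The simplification is that no unbalanced case has to be computed, so the splitting, the reflection and the two ratios all drop out. The same argument, with one integration by parts, proves their conjectured bound.

\paragraph{Limitations.}
Like the original result, ours concern independent samples from a fixed Gaussian. The monotonicity in $\beta$ holds for any integrable $X$, but the identification of the fixed point with the free energy relies on~\eqref{eq:even}. Lemma~\ref{lemma:convergence} does not cover bootstrapped TD targets, whose distribution changes during learning.

\paragraph{Conclusions.}
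Any estimate $v$ is the resting point of a learner with some inverse temperature $b$. On the same samples, a learner with $\beta>b$ makes higher updates and a learner with $\beta<b$ makes lower ones. Each therefore moves, on average, towards its own free energy.

\end{document}
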